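\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[The exact order of the convex-splitting error]{The Exact Order of the Convex-Splitting Error\\ above the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

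\begin{abstract}
Cheng and Gao bounded the trace-distance error of convex splitting by an exponential $\e^{-nE(R)}$, and their exponent was recently shown to be optimal. We determine the error itself up to constant factors. For $n$ copies of any finite-dimensional bipartite state with finite, nonzero generalized mutual information, and at every rate $R$ above that information, the error is $\Theta(n^{-\kappa}\e^{-nE(R)})$. If the optimal R\'enyi order $\alpha$ is below $2$, then $\kappa$ equals $\frac1{2\alpha}$, $\frac12$ or $1-\frac1{2\alpha}$. If $\alpha=2$, then $\kappa$ equals $0$ or $\frac14$. Two single-copy commutation relations decide which value occurs. The cases $1-\frac1{2\alpha}$ and $\frac14$ do not arise for classical states. As consequences we obtain the sample complexity at exponentially small error up to a constant factor, and the exact order of the error in classical-quantum soft covering and in privacy amplification with $4^*$-universal hashing.
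\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Convex splitting} \cite{ADJ17} weakens the correlation between two quantum systems by hiding one of them among many independent decoys. It underlies coding theorems for state redistribution \cite{ADJ17}, quantum networks \cite{AJW19} and wiretap channels \cite{Wil17}. When the hidden system is classical, it becomes \emph{quantum soft covering} \cite{CG22}. This paper determines how fast its error decays, including the polynomial factor in front of the exponential.

Let $\rho_{AB}$ and $\tau_A$ be states on finite-dimensional spaces, with $\tau_A$ invertible. For $M\in\mathbb{N}$, the convex-split state and its error are
\begin{align}\label{eq:omega}
\omega:=\frac1M\sum_{m=1}^M\rho_{A_mB}\otimes\bigotimes_{j\ne m}\tau_{A_j},
\qquad
\Delta_M(\rho_{AB}\|\tau_A):=\frac12\left\|\omega-\tau_A^{\otimes M}\otimes\rho_B\right\|_1 .
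\end{align}
We study two questions for $n$ independent copies of the pair $(\rho_{AB},\tau_A)$.
\begin{align}
&\textbf{For $M\approx\e^{nR}$, what is the error up to a constant factor?}\tag{Q1}\label{Q1}\\
&\textbf{For an exponentially small target error, what is the least $M$?}\tag{Q2}\label{Q2}
\end{align}

Write $I:=D(\rho_{AB}\|\tau_A\otimes\rho_B)$ for the generalized mutual information and $I_\alpha:=\min_{\sigma_B}D^*_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)$ for its sandwiched R\'enyi version. The error-exponent theorem of Cheng and Gao \cite{CG23} gives, for $M=\lceil\e^{nR}\rceil$,
\begin{align}\label{eq:CG}
\Delta_M(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n})\le\e^{-nE(R)},
\qquad
E(R):=\max_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}(R-I_\alpha),
\end{align}
and $E(R)>0$ exactly when $R>I$. Cheng, Gao, Li and Qiu \cite{CGLQ26} proved that the error is $\e^{-nE(R)+o(n)}$, and also that the strong converse exponent of \cite{CG23} is exact. Regula and Cheng \cite{RC26} characterized the error of the related task of privacy amplification, up to a constant, by a one-shot optimization problem, and evaluated its exponent. These evaluations leave a subexponential factor undetermined. For classical soft covering, Yagli and Cuff \cite{YC19} found the exponent and Yassaee \cite{Yas19} found the polynomial prefactor. To our knowledge, no earlier work determines the prefactor of convex splitting or soft covering for noncommuting states.

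Our answer to \eqref{Q1} is the following (Theorem~\ref{theo:main} of Section~\ref{sec:error}). Let $R>I>0$, let $\alpha\in(1,2]$ attain the maximum in \eqref{eq:CG}, and let $M=\lceil\e^{nR}\rceil$. Then
\begin{align}\label{eq:intro-main}
\Delta_M(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n})=\Theta\!\left(n^{-\kappa}\,\e^{-nE(R)}\right),
\end{align}
with constants depending on $\rho_{AB}$, $\tau_A$ and $R$, and with $\kappa$ given by this table.
\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|ccc}
 & $\alpha<2$, nonsingular & $\alpha<2$, singular & $\alpha=2$\\ \hline
commuting & $\frac1{2\alpha}$ & $\frac12$ & $0$\\
noncommuting & $\frac12$ & $1-\frac1{2\alpha}$ & $\frac14$
\end{tabular}
\end{center}
\smallskip
Here \emph{commuting} means that $\rho_{AB}$ commutes with $\tau_A\otimes\sigma_B$, where $\sigma_B$ attains $I_\alpha$. \emph{Singular} is a second commutation relation, which involves $A$ and a purifying system (Definition~\ref{defn:types} and Section~\ref{sec:layers}). For classical channels it reduces to the usual notion of singularity, and the first row is then Yassaee's theorem. Thus \eqref{eq:CG} improves by a power of $n$ in five of the six cases, and no further improvement of the order is possible.

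For \eqref{Q2}, under the same assumptions, the least $M$ that achieves error $\e^{-nE(R)}$ satisfies (Theorem~\ref{theo:sample} of Section~\ref{sec:sample})
\begin{align}
\log M=nR-\frac{\alpha\kappa}{\alpha-1}\log n+O(1).
\end{align}

The proof follows the tilting method of Bahadur and Rao \cite{BR60}, which Yassaee used classically. The obstacle in the quantum case is that a converse must produce one test that works against every state on $B^n$. The argument of \cite{CGLQ26} does this through pinching and a universal permutation-invariant state, and both steps lose powers of $n$. We instead purify the tilted state and cut it into layers on which the log-likelihood ratio is nearly constant. The main new estimate (Lemma~\ref{lemm:layer}) says that, when a certain commutator is nonzero, the marginal of a layer is essentially at most $O(n^{-1/2})$ times the marginal of the whole state. Applying it once to $B$ and once to the purifying system yields the two distinctions in the table.

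\medskip
Section~\ref{sec:prelim} contains the two lemmas on which the analysis rests. Section~\ref{sec:error} proves the direct and converse bounds for \eqref{Q1}, and Section~\ref{sec:sample} answers \eqref{Q2}. Section~\ref{sec:app} treats soft covering and privacy amplification. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Convex Splitting}\label{sec:prelim}

All spaces are finite-dimensional and logarithms are natural. We assume $\tau_A>0$ and $\rho_B>0$. Whenever $I<\infty$, this can be arranged without changing $\Delta_M$ by restricting to supports. We write $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|$ for the operator norm or the length of a vector. Braces, as in $\{X\le Y\}$ for commuting Hermitian $X,Y$, denote spectral projections. For a vector $\ket\phi$, not necessarily normalized, $\phi_X$ is the marginal of $\ket\phi\bra\phi$ on $X$. The sandwiched R\'enyi divergence \cite{MDS13,WWY14} is
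\[
D_\alpha^*(\rho\|\eta):=\frac1{\alpha-1}\log\Tr\Big[\big(\eta^{\frac{1-\alpha}{2\alpha}}\rho\,\eta^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
\]

Let $\cE(T):=\Tr_A[\tau_AT]$. This map is unital and completely positive, and $\cE(xTy)=x\cE(T)y$ for operators $x,y$ on $B$. For real $M>0$, define
\begin{align}\label{eq:Gamma}
\Gamma_M(\rho_{AB}\|\tau_A):=\max\left\{\Tr[\rho_{AB}T]:\ 0\le T\le\id,\ \ \cE(T^2)\le M^{-1}\id_B\right\}.
\end{align}
Up to normalization, this is the testing problem with a quadratic constraint used by Regula and Cheng \cite{RC26}. Our first lemma reduces convex splitting to it.

\begin{lemm}[One-shot comparison]\label{lemm:oneshot}
For every $M\in\mathbb N$,
\[
\tfrac1{22}\big(\Gamma_M(\rho_{AB}\|\tau_A)-M^{-1/2}\big)\le\Delta_M(\rho_{AB}\|\tau_A)\le\Gamma_M(\rho_{AB}\|\tau_A).
\]
\end{lemm}

Apart from constants, Lemma~\ref{lemm:oneshot} is a dual form of Junge's $L_1$ inequality for independent copies \cite[Theorem~6.11]{Jun06}, and \cite{RC26} proves its analogue for hashing. We include a short proof to keep the paper self-contained.

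For tensor powers we use bold letters: $\bm\zeta:=\zeta^{\otimes n}$ for a state, $\ket{\bm\psi}:=\ket\psi^{\otimes n}$ for a vector, and $\bm G:=G_1+\dots+G_n$ for an observable. In subscripts we abbreviate $X^n$ to $X$. For an invertible state $\zeta$ we round the spectrum, in the manner of \cite{TH13}:
\begin{align}\label{eq:round}
\hat\zeta:=\exp\lfloor\log\bm\zeta\rfloor,\qquad\text{so that}\qquad\hat\zeta\le\bm\zeta\le\e\,\hat\zeta .
\end{align}

\begin{lemm}[Marginals of a layer]\label{lemm:layer}
Let $\ket\psi_{XY}$ be a unit vector with $\zeta:=\psi_X>0$, and let $G$ be Hermitian on $Y$. For $k\in\mathbb Z$ put $P_k:=\{\hat\zeta=\e^k\}$. Let $F_k$ be mutually orthogonal projections on $Y^n$ such that $F_k\le\{|\bm G-x_k|\le2\}$ for some real numbers $x_k$. Set
\[
\ket\phi:=\sum_k(P_k\otimes F_k)\ket{\bm\psi}.
\]
Then $\phi_X$ commutes with $\hat\zeta$, and $\phi_X\le\bm\zeta$. If $[\psi_Y,G]\ne0$, there is a constant $L_0$, depending only on $\psi$ and $G$, for which the following hold.
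\begin{enumerate}
\item[(a)] $\|\bm\zeta^{-1/4}\phi_X\bm\zeta^{-1/4}\|_2\le L_0\,n^{-1/2}$.
\item[(b)] For every $\delta>0$ there is a projection $P$ on $X^n$ that commutes with $\hat\zeta$ and satisfies
\[
\Tr[(\id-P)\phi_X]\le\delta n^{-1/2},\qquad P\phi_XP\le\e L_0^2\,\delta^{-1}n^{-1/2}\,\hat\zeta .
\]
\end{enumerate}
\end{lemm}

Both lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Preliminaries}

\begin{fact}[Sandwiched R\'enyi information {\cite[Proposition~11 and Appendix~C]{HT16}}]\label{fact:HT}
The function $\alpha\mapsto I_\alpha$ is nondecreasing and differentiable on $(1,\infty)$, and tends to $I$ as $\alpha\downarrow1$. For $\alpha>1$, the minimum defining $I_\alpha$ is attained at an invertible state $\sigma_B$. With $\theta:=\frac{\alpha-1}\alpha$ and $\eta:=\tau_A\otimes\sigma_B$, the \emph{tilted state}
\begin{align}\label{eq:mu}
\mu_{AB}:=\e^{-(\alpha-1)I_\alpha}\big(\eta^{-\theta/2}\rho_{AB}\,\eta^{-\theta/2}\big)^\alpha
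\end{align}
has marginal $\mu_B=\sigma_B$.
\end{fact}

\begin{fact}[Consequences of the Berry--Esseen theorem]\label{fact:BE}
Let $\Sigma_n$ be a sum of $n$ independent copies of a bounded, nonconstant random variable with mean $m$.
\begin{enumerate}
\item[(i)] $\sup_x\Pr[|\Sigma_n-x|\le2]=O(n^{-1/2})$.
\item[(ii)] For each $b>0$ there are $L,\delta>0$ such that, for all large $n$ and all $x$ with $|x-nm|\le b\sqrt n$,
\[
\Pr[|\Sigma_n-x|\le L]\ge\delta n^{-1/2}\qquad\text{and}\qquad\Pr[\Sigma_n\le x]\ge\delta .
\]
\end{enumerate}
\end{fact}
In (ii), one takes $L$ so large that the Gaussian mass of the interval exceeds the Berry--Esseen error.

\begin{fact}[Moving an observable across a pure state]\label{fact:move}
Let $\ket\psi_{XY}$ be a vector and let $G$ be Hermitian on $Y$. Then $[\psi_Y,G]=0$ if and only if $G\ket\psi=g\ket\psi$ for some Hermitian $g$ on $X$. Every such $g$ commutes with $\psi_X$.
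\end{fact}
\begin{proof}
If $[\psi_Y,G]=0$, take a Schmidt decomposition whose vectors in $Y$ are eigenvectors of $G$, and let $g$ have the same eigenvalues on their partners in $X$. Conversely, $G\ket\psi=g\ket\psi$ implies $\e^{\ii tG}\ket\psi=\e^{\ii tg}\ket\psi$ for all real $t$. Taking marginals shows that $\psi_Y$ commutes with $\e^{\ii tG}$ and that $\psi_X$ commutes with $\e^{\ii tg}$.
\end{proof}

\subsection{Proofs of the Two Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lemm:oneshot}]
\emph{Upper bound.} Choose a Hermitian $Z$ with $\|Z\|\le\frac12$ and $\Delta_M=\Tr[Z(\omega-\tau^{\otimes M}\otimes\rho_B)]$. Let $\cE_{\rm all}$ apply $\cE$ to all of $A_1,\dots,A_M$, and let $Z_m$ be the result of applying $\cE$ to $Z$ on every $A_j$ with $j\neq m$. The operator $T_m:=Z_m-\cE_{\rm all}(Z)$ acts on $A_mB$ and satisfies $\|T_m\|\le1$ and $\cE(T_m)=0$. Hence $\cE_{\rm all}(T_mT_j)=0$ for $j\ne m$, and $\cE_{\rm all}(ZT_m)=\cE_{\rm all}(T_mZ)=\cE(T_m^2)$. It follows that
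\[
0\le\cE_{\rm all}\Big(\big(Z-\textstyle\sum_mT_m\big)^2\Big)=\cE_{\rm all}(Z^2)-\sum_m\cE(T_m^2).
\]
Now regard each $T_m$ as an operator on $AB$, and put $T:=\frac1M\sum_mT_m$. Operator convexity of the square gives $\cE(T^2)\le\frac1{4M}\id$. So $|T|$ is feasible in \eqref{eq:Gamma}, and $\Delta_M=\Tr[\rho T]\le\Tr[\rho|T|]\le\Gamma_M$.

\emph{Lower bound.} On operators on $AB$, consider the norm
\[
\tn Y:=\max\left\{\|Y\|,\ \sqrt M\|\cE(Y^\dagger Y)\|^{1/2},\ \sqrt M\|\cE(YY^\dagger)\|^{1/2}\right\}.
\]
It satisfies $\tn{Y^\dagger}=\tn Y$, and $\tn{xYy}\le\|x\|\,\tn Y\,\|y\|$ for $x,y$ on $B$. Put $W:=\rho_{AB}-\tau_A\otimes\rho_B$ and $\Gamma':=\max\{|\Tr[WY]|:\tn Y\le1\}$. A test $T$ feasible in \eqref{eq:Gamma} has $\Tr[(\tau_A\otimes\rho_B)T]\le M^{-1/2}$ by Cauchy--Schwarz. Therefore $\Gamma'\ge\Gamma_M-M^{-1/2}$.

Take a Hermitian $Y$ with $\tn Y\le1$ and $\Tr[WY]=\Gamma'$, and let $S:=\frac12(Y-\cE(Y))$. Then $\tn S\le1$ and $\cE(S)=0$. Since $\Tr_AW=0$, we have $\Tr[WS]=\Gamma'/2$. For $t>0$ let $U:=\e^{\ii tS}$ and $u:=\cE(U)$, so that $\|u\|\le1$. We can write $U-\id-\ii tS=Sf(S)S$ with $|f|\le t^2/2$. This gives
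\[
\tn{U-\id}\le t,\qquad\tn{U-\id-\ii tS}\le\frac{t^2}2,\qquad\|u-\id\|\le\frac{t^2}2\|\cE(S^2)\|\le\frac{t^2}{2M}.
\]
Using $\|u^j-\id\|\le j\|u-\id\|$, we obtain for $1\le m\le M$
\begin{align}\label{eq:riesz}
\tn{u^{m-1}(U-\id)u^{M-m}-\ii tS}\le\tfrac12(t^2+t^3).
\end{align}
We test with the unitary $U_{A_1B}U_{A_2B}\cdots U_{A_MB}$, which plays the role of a Riesz product. Averaging over the decoy registers, and using $\Tr_AW=0$ again,
\[
\Tr\big[U_{A_1B}\cdots U_{A_MB}\,(\omega-\tau^{\otimes M}\otimes\rho_B)\big]
=\frac1M\sum_{m=1}^M\Tr\big[W\,u^{m-1}(U-\id)u^{M-m}\big].
\]
By \eqref{eq:riesz}, $2\Delta_M\ge\frac12(t-t^2-t^3)\Gamma'$. The choice $t=\frac13$ gives $\Delta_M\ge\frac5{108}\Gamma'\ge\frac1{22}\Gamma'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:layer}]
Because the $F_k$ are mutually orthogonal,
\[
\phi_X=\sum_kP_k\Tr_Y\big[F_k\ket{\bm\psi}\bra{\bm\psi}\big]P_k\le\sum_kP_k\bm\zeta P_k=\bm\zeta .
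\]
This proves the first two assertions.

(a) Consider the completely positive map $\Phi(N):=\zeta^{-1/4}\Tr_Y[N\ket\psi\bra\psi]\zeta^{-1/4}$ from operators on $Y$ to operators on $X$. In a Schmidt decomposition $\ket\psi=\sum_i\sqrt{\zeta_i}\ket i\ket{y_i}$, its entries are $\Phi(N)_{ij}=(\zeta_i\zeta_j)^{1/4}\bra{y_j}N\ket{y_i}$. Therefore
\[
\|\Phi(\e^{\ii tG})\|_2^2=\Tr\big[\psi_Y^{1/2}\e^{\ii tG}\psi_Y^{1/2}\e^{-\ii tG}\big]=1-\frac{t^2}2\big\|[\psi_Y^{1/2},G]\big\|_2^2+O(t^4).
\]
The coefficient of $-t^2$ is the Wigner--Yanase skew information \cite{WY63}, and it is positive by assumption. So there are $a>0$ and $t_0\in(0,1]$ with $\|\Phi(\e^{\ii tG})\|_2\le\e^{-at^2}$ for $|t|\le t_0$.

As in Esseen's bound for concentration functions \cite{Ess66}, we use the kernel
\[
f(x):=2\left(\frac{\sin(t_0x/2)}{t_0x/2}\right)^2=\int_{-t_0}^{t_0}w(t)\e^{\ii tx}\,\mathrm dt,
\qquad w(t):=\frac2{t_0}\Big(1-\frac{|t|}{t_0}\Big).
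\]
It is nonnegative, and it is at least $1$ on $[-2,2]$. Hence $F_k\le f(\bm G-x_k)$. Since $P_k$ commutes with $\bm\zeta$,
\[
0\le\bm\zeta^{-1/4}\phi_X\bm\zeta^{-1/4}=\sum_kP_k\Phi^{\otimes n}(F_k)P_k
\le\int_{-t_0}^{t_0}w(t)\sum_k\e^{-\ii tx_k}P_k\,\Phi(\e^{\ii tG})^{\otimes n}P_k\,\mathrm dt .
\]
The sum under the integral consists of the diagonal blocks of $\Phi(\e^{\ii tG})^{\otimes n}$, each multiplied by a phase. Its $2$-norm is thus at most $\e^{-ant^2}$. The $2$-norm is monotone on positive operators, so (a) holds with $L_0=2t_0^{-1}\sqrt{\pi/a}$.

(b) Let $u:=\e L_0^2\delta^{-1}n^{-1/2}$ and $P:=\{\phi_X\le u\hat\zeta\}$. Then $P\phi_XP\le u\hat\zeta$. By \eqref{eq:round} and (a),
\[
\Tr[(\id-P)\phi_X]\le u^{-1}\Tr[\phi_X^2\hat\zeta^{-1}]=u^{-1}\big\|\hat\zeta^{-1/4}\phi_X\hat\zeta^{-1/4}\big\|_2^2\le\frac{\e L_0^2}{un}=\delta n^{-1/2}.\qedhere
\]
\end{proof}

\section{Prefactors (Bounds on Error)}\label{sec:error}

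Fix $R>I$ and a maximizer $\alpha$ in \eqref{eq:CG}. Since $E(R)>0$, we have $\alpha\in(1,2]$. Let $\theta\in(0,\frac12]$, $\sigma$, $\eta$ and $\mu$ be as in Fact~\ref{fact:HT}.

\begin{defn}\label{defn:types}
The pair $(\rho_{AB},\tau_A)$ is \emph{commuting} at order $\alpha$ if $[\rho,\eta]=0$, or equivalently $[\mu,\eta]=0$. It is \emph{singular} at order $\alpha$ if
\[
\mu^2=(\tau_A\otimes\xi_B)\,\mu\qquad\text{for some operator }\xi_B>0,
\]
that is, if $\mu$ agrees on its support with some $\tau_A\otimes\xi_B$. Let $\sfc\in\{0,1\}$ and $\sfs\in\{0,1\}$ be the indicators of these two properties, and put
\begin{align}\label{eq:kappa}
\kappa:=\begin{cases}\frac12+\frac\theta2(\sfs-\sfc),&\alpha<2,\\[2pt] \frac14(1-\sfc),&\alpha=2.\end{cases}
\end{align}
\end{defn}

A full-rank state $\rho_{AB}\ne\tau_A\otimes\rho_B$ is never singular. Indeed, singularity would force $\mu=\tau_A\otimes\sigma_B$, and hence $\rho=\eta$.

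\begin{theo}[Exact order of the error]\label{theo:main}
Let $\rho_{AB}$ and $\tau_A$ be finite-dimensional states with $\tau_A>0$ and $\rho_B>0$. Let $R>I$, let $\alpha$ and $\kappa$ be as above, and fix $b>0$. There are constants $c_1,c_2>0$ and $n_0$ such that, for all $n\ge n_0$ and all real $M$ with $|\log M-nR|\le b\sqrt n$,
\begin{align}\label{eq:main}
c_1\,n^{-\kappa}\,\e^{-\frac{\alpha-1}\alpha(\log M-nI_\alpha)}\le\Gamma_M(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n})\le c_2\,n^{-\kappa}\,\e^{-\frac{\alpha-1}\alpha(\log M-nI_\alpha)}.
\end{align}
If $I>0$ and $M$ is an integer, the same statement holds with $\Delta_M$ in place of $\Gamma_M$.
\end{theo}

If $I=0$, then $\rho_{AB}=\tau_A\otimes\rho_B$ and $\Delta_M=0$. If $I>0$, then $M^{-1/2}$ is exponentially smaller than the bounds in \eqref{eq:main}, because $\theta\le\frac12$ and $I_\alpha\ge I$. The claim for $\Delta_M$ therefore follows from \eqref{eq:main} and Lemma~\ref{lemm:oneshot}.

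We prepare the proof of \eqref{eq:main} in Section~\ref{sec:layers}, and give the upper and lower bounds in Sections~\ref{sec:direct} and~\ref{sec:converse}. Throughout, $n$ is large, and $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on the single-copy data, $R$ and $b$. The map $\cE$ now refers to $\bm\tau$.

\subsection{Layers of the Tilted State}\label{sec:layers}

Write $\mu=\sum_i\mu_i\ket{e_i}\bra{e_i}$ with orthonormal $\ket{e_i}$ and all $\mu_i>0$. Define
\[
\ket\psi_{ABC}:=\sum_i\sqrt{\mu_i}\ket{e_i}_{AB}\ket i_C,\qquad\nu:=\psi_C>0,\qquad K:=\log\nu_C-\log\tau_A-\log\sigma_B .
\]
Then $\psi_{AB}=\mu$ and $\psi_B=\sigma$. Solving \eqref{eq:mu} for $\rho$ gives
\begin{align}\label{eq:untilt}
\e^{-\theta I_\alpha}\rho=\eta^{\theta/2}\mu^{1-\theta}\eta^{\theta/2}=\Tr_C\big[\e^{-\theta K/2}\ket\psi\bra\psi\e^{-\theta K/2}\big].
\end{align}
Consequently, with maxima over the tests feasible in \eqref{eq:Gamma},
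\begin{align}\label{eq:gamma}
\gamma:=\e^{-n\theta I_\alpha}\Gamma_M(\bm\rho\|\bm\tau)=\max_T\Tr\big[T\bm\eta^{\theta/2}\bm\mu^{1-\theta}\bm\eta^{\theta/2}\big]=\max_T\big\|T^{1/2}\e^{-\theta\bm K/2}\ket{\bm\psi}\big\|^2 .
\end{align}
Put $\lambda:=Mn^{(\sfs-\sfc)/2}$. Then \eqref{eq:main} is equivalent to
\begin{align}\label{eq:goal}
\gamma\asymp n^{-1/2}\lambda^{-\theta}\quad(\alpha<2),\qquad\qquad\gamma\asymp n^{-(1-\sfc)/4}M^{-1/2}\quad(\alpha=2).
\end{align}
For $(\sfc,\sfs)=(1,0)$, the passage from $M$ to $\lambda$ is the shift of threshold used in \cite{Yas19}.

Let $\Pr$ refer to measuring the commuting observables $\bm\tau,\bm\sigma,\bm\nu$ in the state $\ket{\bm\psi}$. Under $\Pr$, the variable $\bm K$ is a sum of $n$ independent copies of $K$, which is the Nussbaum--Szko\l a log-likelihood ratio of $\mu$ and $\eta$ \cite{NS09}. The mean of $K$ is $R_\alpha:=D(\mu\|\eta)$.

\begin{lemm}\label{lemm:tilt}
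\begin{enumerate}
\item[(i)] If $\alpha<2$, then $R=R_\alpha$. If $\alpha=2$, then $R\ge R_2$.
\item[(ii)] If $K$ is almost surely constant, then $R_\alpha=I$, $\alpha=2$ and $\sfc=1$.
\item[(iii)] $\sfs=1$ if and only if $[\psi_{AC},\log\nu_C-\log\tau_A]=0$. In that case $K\ket\psi=h\ket\psi$ for a Hermitian $h$ on $B$ that commutes with $\sigma$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) For $s\in(0,1)$, we have $sI_{1/(1-s)}\le\log\|\eta^{-s/2}\rho\,\eta^{-s/2}\|_{1/(1-s)}$, with equality at $s=\theta$. Both sides are differentiable, so their derivatives agree at $\theta$. On the right, varying the Schatten index contributes $\Tr[\mu\log\mu]$, and varying the operator contributes $-\Tr[\mu\log\eta]$. Thus $s\mapsto s(R-I_{1/(1-s)})$ has derivative $R-R_\alpha$ at $\theta$. Since $\theta$ maximizes this function on $[0,\frac12]$, the claim follows.

(ii) Suppose $K\ket\psi=R_\alpha\ket\psi$. Then \eqref{eq:untilt} gives $\rho=\mu$. Hence $\sigma=\rho_B$ and $R_\alpha=I<R$, so $\alpha=2$ by (i). Also $(\log\eta)\ket\psi=(\log\nu-R_\alpha)\ket\psi$, so $\sfc=1$ by Fact~\ref{fact:move}.

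(iii) By Fact~\ref{fact:move}, the commutator vanishes if and only if $(\log\nu-\log\tau)\ket\psi=g\ket\psi$ for some Hermitian $g$ on $B$. This equation says that $(\tau\otimes\e^g)\ket{e_i}=\mu_i\ket{e_i}$ for all $i$, which is singularity with $\xi=\e^g$. Such a $g$ commutes with $\sigma$, and we take $h:=g-\log\sigma$.
\end{proof}

Define $\hat\tau,\hat\sigma,\hat\nu$ by \eqref{eq:round}. For $\eta$ we round the two factors separately and set
\[
\hat\eta:=\hat\tau\otimes\hat\sigma,\qquad\hat K:=\log\hat\nu-\log\hat\eta,\qquad\ket{\phi^\ell}:=\{\hat K=\ell\}\ket{\bm\psi}\quad(\ell\in\mathbb Z).
\]
The observable $\hat K$ has integer spectrum, commutes with $\bm K$, and satisfies $\|\hat K-\bm K\|\le2$. Each layer $\ket{\phi^\ell}$ has the form required by Lemma~\ref{lemm:layer} in two ways:
\begin{align}
X&=C, & Y&=AB, & G&=\log\eta, & F_k&=\{\log\hat\eta=k-\ell\};\label{eq:viewC}\\
X&=B, & Y&=AC, & G&=\log\nu-\log\tau, & F_k&=\{\log\hat\nu-\log\hat\tau=k+\ell\}.\label{eq:viewB}
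\end{align}
The hypothesis $[\psi_Y,G]\neq0$ holds in \eqref{eq:viewC} exactly when $\sfc=0$, and in \eqref{eq:viewB} exactly when $\sfs=0$.

\subsection{Direct Bound}\label{sec:direct}

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
Let $T$ be a feasible test.

\emph{Case $\alpha<2$.} The variable $K$ is nonconstant by Lemma~\ref{lemm:tilt}(ii). We claim that, uniformly in $\ell$,
\begin{align}\label{eq:layerbounds}
\|\phi^\ell\|^2\lesssim n^{-1/2},\qquad\big\|\bm\nu^{-1/4}\phi^\ell_C\,\bm\nu^{-1/4}\big\|_2\lesssim n^{-1/2+\sfc/4}.
\end{align}
The first bound is Fact~\ref{fact:BE}(i). For $\sfc=0$, the second is Lemma~\ref{lemm:layer}(a). For $\sfc=1$, it follows from the first, because $\phi_C^\ell\le\bm\nu$ gives $\Tr[\phi^\ell_C\bm\nu^{-1/2}\phi^\ell_C\bm\nu^{-1/2}]\le\Tr\phi^\ell_C$.

Put $\ket{y^\ell}:=\e^{-\theta\bm K/2}\ket{\phi^\ell}$. We bound $\bra{y^\ell}T\ket{y^\ell}$ in two ways. The constraint $T\le\id$ gives
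\begin{align}\label{eq:first}
\bra{y^\ell}T\ket{y^\ell}\lesssim n^{-1/2}\e^{-\theta\ell}.
\end{align}

To use the quadratic constraint, define a projection on $B^n$ by $J_\ell:=\id$ if $\sfs=0$ and $J_\ell:=\{|\bm h-\ell|\le2\}$ if $\sfs=1$. In the latter case, $\bm h$ commutes with $\bm\tau,\bm\sigma,\bm\nu$, and $(\bm K-\bm h)\ket{\bm\psi}=0$. So $\bm h=\bm K$ almost surely in a joint measurement. In both cases, then, $J_\ell$ commutes with $\bm\eta$ and
\[
J_\ell\ket{y^\ell}=\ket{y^\ell},\qquad\Tr[\bm\sigma J_\ell]\lesssim n^{-\sfs/2},
\]
where we used Fact~\ref{fact:BE}(i) again. By Cauchy--Schwarz,
\begin{align}\label{eq:Tnorm}
\big\|\bm\eta^{1/4}J_\ell TJ_\ell\bm\eta^{1/4}\big\|_2^2=\Tr\big[\big((\bm\eta J_\ell)^{1/2}T\big)^2\big]\le\Tr[\bm\eta J_\ell T^2]=\Tr[\bm\sigma J_\ell\,\cE(T^2)]\lesssim n^{-\sfs/2}M^{-1}.
\end{align}
Next let $r:=\frac14-\frac\theta2$ and
\[
\ket z:=\bm\eta^{-1/4}\ket{y^\ell}=\e^{r\ell}\,\e^{r(\bm K-\hat K)}\,\bm\nu^{-1/4}\ket{\phi^\ell}.
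\]
View $\ket z$ as a matrix with rows indexed by $A^nB^n$ and columns by $C^n$. Then $\|z_{AB}\|_2=\|z_C\|_2$ is the square of its Schatten $4$-norm. The operator $\e^{r(\bm K-\hat K)}$ is a tensor product of operators on $A^nB^n$ and on $C^n$ whose norms are bounded uniformly in $n$. It therefore increases this $4$-norm by at most a constant factor. By \eqref{eq:layerbounds}, $\|z_{AB}\|_2\lesssim\e^{2r\ell}n^{-1/2+\sfc/4}$. Combining this with \eqref{eq:Tnorm},
\begin{align}\label{eq:second}
\bra{y^\ell}T\ket{y^\ell}=\Tr\big[\bm\eta^{1/4}J_\ell TJ_\ell\bm\eta^{1/4}\,z_{AB}\big]\lesssim n^{-1/2}\e^{-\theta\ell}\,(\e^\ell/\lambda)^{1/2}.
\end{align}
The triangle inequality, \eqref{eq:first} and \eqref{eq:second} now give
\[
\big\|T^{1/2}\e^{-\theta\bm K/2}\ket{\bm\psi}\big\|\lesssim n^{-1/4}\sum_{\ell\in\mathbb Z}\e^{-\theta\ell/2}\min\big\{1,(\e^\ell/\lambda)^{1/4}\big\}\lesssim n^{-1/4}\lambda^{-\theta/2}.
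\]
The series decays geometrically on both sides of $\log\lambda$ because $0<\theta<\frac12$. Squaring proves the bound.

\emph{Case $\alpha=2$.} We use Cauchy--Schwarz for the Bures inner product, as in the collision bounds of \cite{RT26}. Work in a product eigenbasis of $\bm\eta$ with eigenvalues $\eta_j$, and put $q_{jk}:=|(\bm\mu^{1/2})_{jk}|^2$. Then
\[
\Tr\big[T\bm\eta^{1/4}\bm\mu^{1/2}\bm\eta^{1/4}\big]^2\le\Big(\sum_{j,k}|T_{jk}|^2\,\frac{\eta_j+\eta_k}2\Big)\Big(\sum_{j,k}\frac{q_{jk}}{\cosh\big(\frac12\log(\eta_j/\eta_k)\big)}\Big).
\]
The first factor equals $\Tr[\bm\eta T^2]\le M^{-1}$. The $q_{jk}$ form a product probability distribution, so the second factor is at most $1$. Under this distribution, $\log(\eta_j/\eta_k)$ is a sum of $n$ independent copies of a symmetric variable. If $\sfc=0$, that variable is not identically zero, and hence is nonconstant. Summing Fact~\ref{fact:BE}(i) over unit intervals then bounds the second factor by $O(n^{-1/2})$.
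\end{proof}

\subsection{Converse Bound}\label{sec:converse}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
We first show that it suffices to construct tests for the rounded weights. Precisely, suppose that
\begin{align}\label{eq:T0}
T_0\ge0,\qquad\|T_0\|\lesssim1,\qquad\big\|\Tr_A[\hat\tau T_0^2]\big\|\lesssim M^{-1}.
\end{align}
We claim that
\begin{align}\label{eq:transfer}
\gamma\gtrsim\Tr\big[T_0\,\hat\eta^{\theta/2}\bm\mu^{1-\theta}\hat\eta^{\theta/2}\big].
\end{align}
Indeed, let $D_A:=(\hat\tau\bm\tau^{-1})^{\theta/2}$, $D_B:=(\hat\sigma\bm\sigma^{-1})^{\theta/2}$ and $D:=D_A\otimes D_B$. These are positive contractions. The operator $T:=DT_0D$ satisfies $\|T\|\le\|T_0\|$ and
\[
\cE(T^2)\le\cE(DT_0^2D)=D_B\Tr_A[\bm\tau D_A^2T_0^2]D_B\le\e\,D_B\Tr_A[\hat\tau T_0^2]D_B .
\]
So a constant multiple of $T$ is feasible. Inserting it in \eqref{eq:gamma} gives \eqref{eq:transfer}.

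\emph{Case $\alpha<2$.} By Lemma~\ref{lemm:tilt}, $K$ is nonconstant with mean $R$. Also $|\log\lambda-nR|\le(b+1)\sqrt n$. By Fact~\ref{fact:BE}(ii) and the pigeonhole principle, there are a constant $\delta>0$ and an integer $\ell$ such that
\[
\e^\ell\asymp\lambda,\qquad\|\phi^\ell\|^2\ge3\delta n^{-1/2}.
\]
Put $\beta_B:=n^{(\sfs-1)/2}$ and $\beta_C:=n^{(\sfc-1)/2}$, so that $\lambda=M\beta_B/\beta_C$. If $\sfs=0$, let $P_B$ be the projection given by Lemma~\ref{lemm:layer}(b) for \eqref{eq:viewB} and this $\delta$. If $\sfs=1$, let $P_B:=\id$. Define $P_C$ in the same way from $\sfc$ and \eqref{eq:viewC}. The projections $P_B$, $P_C$ and $\{\hat K=\ell\}$ commute. Hence the vector $\ket\chi:=P_BP_C\ket{\phi^\ell}$ satisfies
\begin{align}\label{eq:chi}
\hat K\ket\chi=\ell\ket\chi,\qquad\langle\bm\psi|\chi\rangle=\|\chi\|^2\ge\delta n^{-1/2},\qquad\chi_B\lesssim\beta_B\hat\sigma,\qquad\chi_C\lesssim\beta_C\hat\nu .
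\end{align}
For the last two relations we used $\chi_B\le P_B\phi^\ell_BP_B$ and $\chi_C\le P_C\phi^\ell_CP_C$. When $\sfs=1$ or $\sfc=1$, the corresponding relation comes from the general bound $\phi_X\le\bm\zeta$ of Lemma~\ref{lemm:layer}.

Now set
\[
\ket v:=\hat\nu^{-1/2}\ket\chi=\e^{-\ell/2}\hat\eta^{-1/2}\ket\chi,\qquad T_0:=\beta_C^{-1}v_{AB}.
\]
The first expression for $\ket v$ gives $\|T_0\|=\beta_C^{-1}\|v_C\|\lesssim1$. Thus $T_0^2\lesssim T_0$, and the second expression gives
\[
\Tr_A[\hat\tau T_0^2]\lesssim\beta_C^{-1}\e^{-\ell}\,\hat\sigma^{-1/2}\chi_B\,\hat\sigma^{-1/2}\lesssim\frac{\beta_B}{\beta_C\lambda}\id=\frac1M\id .
\]
So \eqref{eq:T0} holds. We have $\hat\eta^{\theta/2}\ket v=\e^{-\theta\ell/2}\hat\nu^{(\theta-1)/2}\ket\chi$ and $\hat\nu^{\theta-1}\ge\bm\nu^{\theta-1}$. Therefore \eqref{eq:transfer} yields
\begin{align}\label{eq:value}
\gamma\gtrsim\beta_C^{-1}\lambda^{-\theta}\bra\chi\Omega\ket\chi,\qquad\Omega:=\bm\mu_{AB}^{1-\theta}\otimes\bm\nu_C^{\theta-1}\ge0 .
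\end{align}

Observe that $\Omega\ket{\bm\psi}=\ket{\bm\psi}$. If $\sfc=0$, we conclude from \eqref{eq:chi} that
\[
\bra\chi\Omega\ket\chi\ge|\langle\bm\psi|\chi\rangle|^2\gtrsim n^{-1}.
\]
If $\sfc=1$, then $\Omega$ commutes with $\bm K$, so it also fixes $\ket{\psi'}:=\{|\bm K-\ell|\le2\}\ket{\bm\psi}$. This vector satisfies $\langle\psi'|\chi\rangle=\langle\bm\psi|\chi\rangle$, and $\|\psi'\|^2\lesssim n^{-1/2}$ by Fact~\ref{fact:BE}(i). Hence
\[
\bra\chi\Omega\ket\chi\ge\frac{|\langle\psi'|\chi\rangle|^2}{\|\psi'\|^2}\gtrsim n^{-1/2}.
\]
In both cases $\bra\chi\Omega\ket\chi\gtrsim\beta_Cn^{-1/2}$, and \eqref{eq:value} gives $\gamma\gtrsim n^{-1/2}\lambda^{-\theta}$.

\emph{Case $\alpha=2$, $\sfc=1$.} Take $T:=M^{-1/2}(\bm\mu\bm\eta^{-1})^{1/2}\{\bm\mu\le M\bm\eta\}$. Then $0\le T\le\id$ and
\[
\cE(T^2)\le M^{-1}\bm\sigma^{-1/2}\bm\mu_B\,\bm\sigma^{-1/2}=M^{-1}\id .
\]
So $\gamma\ge M^{-1/2}\Pr[\bm K\le\log M]$. If $K$ is nonconstant, this probability is bounded below by Fact~\ref{fact:BE}(ii), since $R\ge R_2$. If $K$ is constant, then $\bm K=nI<\log M$ almost surely.

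\emph{Case $\alpha=2$, $\sfc=0$.} Here a single layer is not enough, and we use the whole block-diagonal part of $\bm\mu^{1/2}$. Put
\[
\Lambda:=Mn^{-1/2},\qquad Q_k:=\{\hat\eta=\e^k\},\qquad S:=\sum_kQ_k\bm\mu^{1/2}Q_k,\qquad S_1:=\min\big\{S,(\Lambda\hat\eta)^{1/2}\big\},
\]
where the minimum is taken between commuting operators. We proceed in three steps.

\emph{Step 1: $\|S_1\|_2^2\ge3\delta n^{-1/2}$ for a constant $\delta>0$.} Let $\Pi_k:=\{\bm\mu\le\Lambda\e^k\}$. The positive operator $Q_k\bm\mu^{1/2}\Pi_kQ_k$ is bounded above by $Q_kSQ_k$ and also by $(\Lambda\e^k)^{1/2}\id$. By Weyl's monotonicity principle, its ordered eigenvalues are at most those of $Q_kS_1Q_k$. Therefore
\[
\|Q_kS_1Q_k\|_2\ge\big\|Q_k\bm\mu^{1/2}\Pi_kQ_k\big\|_2=\big\|\bm\mu^{1/4}\Pi_kQ_k\Pi_k\bm\mu^{1/4}\big\|_2\ge\Tr[\bm\mu\Pi_kQ_k]=:p_k .
\]
The last inequality pairs the operator with $\bm\mu^{1/2}$, which has unit $2$-norm. Now $p_k=\Pr[\hat\eta=\e^k,\ \bm\nu\le\Lambda\hat\eta]$. Since $K$ is nonconstant and $R\ge R_2$, Fact~\ref{fact:BE}(ii) gives
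\[
\sum_kp_k\ge\Pr[\bm K\le\log\Lambda-2]\gtrsim1 .
\]
By Chebyshev's inequality for $\log\bm\eta$, at least half of this sum comes from $O(\sqrt n)$ values of $k$. Cauchy--Schwarz then gives $\|S_1\|_2^2\ge\sum_kp_k^2\gtrsim n^{-1/2}$.

\emph{Step 2: control of $\Tr_A[S^2]$.} Let $C'$ be a copy of $AB$. Identify an operator $N$ on $AB$ with a vector $\ket N$ on $ABC'$ in the usual way, so that $(U\otimes V^{\mathsf T})\ket N=\ket{UNV}$ and the marginal of $\ket N$ on $AB$ is $NN^\dagger$. Then $\ket{\mu^{1/2}}$ has marginal $\sigma$ on $B$, and
\[
\ket S=\sum_k\big(\{\hat\sigma=\e^k\}\otimes F_k\big)\ket{\mu^{1/2}}^{\otimes n},\qquad F_k:=\{\log\hat\eta^{\mathsf T}_{C'}-\log\hat\tau_A=k\}.
\]
This is the setting of Lemma~\ref{lemm:layer} with $X=B$, $Y=AC'$ and $G=\log\eta^{\mathsf T}_{C'}-\log\tau_A$.

We check the commutator hypothesis. If it failed, Fact~\ref{fact:move} would give a Hermitian $g$ on $B$ with $\mu^{1/2}\log\eta-(\log\tau)\mu^{1/2}=g\mu^{1/2}$. With $g':=g-\log\sigma$, this reads
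\[
N:=[\mu^{1/2},\log\eta]=g'\mu^{1/2}.
\]
The commutator $N$ is anti-Hermitian, so $\|N\|_2^2=-\Tr[N^2]=-\|\mu^{1/4}g'\mu^{1/4}\|_2^2\le0$. Then $N=0$, which contradicts $\sfc=0$.

Lemma~\ref{lemm:layer}(b) thus provides a projection $P$ on $B^n$, commuting with $\hat\sigma$, such that
\begin{align}\label{eq:P}
\Tr[(\id-P)S^2]\le\delta n^{-1/2},\qquad P\Tr_A[S^2]P\lesssim n^{-1/2}\hat\sigma .
\end{align}

\emph{Step 3: the test.} Let $S_2:=PS_1P$, which commutes with $\hat\eta$. Since $S_1^2\le S^2$, Step~1 and \eqref{eq:P} give
\[
\|S_2\|_2^2\ge\|S_1\|_2^2-2\Tr[(\id-P)S_1^2]\ge\delta n^{-1/2}.
\]
Put $T_0:=(\Lambda\hat\eta)^{-1/2}S_2$. Then $0\le T_0\le\id$. Moreover $S_2^2\le PS^2P$, so
\[
\Tr_A[\hat\tau T_0^2]=\Lambda^{-1}\hat\sigma^{-1/2}\Tr_A[S_2^2]\,\hat\sigma^{-1/2}\lesssim\Lambda^{-1}n^{-1/2}\id=M^{-1}\id .
\]
Hence \eqref{eq:T0} holds. By \eqref{eq:transfer} with $\theta=\frac12$,
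\[
\gamma\gtrsim\Lambda^{-1/2}\Tr[S_2\bm\mu^{1/2}]=\Lambda^{-1/2}\Tr[S_2S]\ge\Lambda^{-1/2}\Tr[S_2S_1]=\Lambda^{-1/2}\|S_2\|_2^2\gtrsim n^{-1/4}M^{-1/2}.
\]
This completes the proof of \eqref{eq:goal}, and of Theorem~\ref{theo:main}.
\end{proof}

\section{Sample Complexity (Bounds on Rate)}\label{sec:sample}

Let $M_\varepsilon(\rho_{AB}\|\tau_A)$ be the least $M\in\mathbb N$ with $\Delta_M(\rho_{AB}\|\tau_A)\le\varepsilon$. The function $E$ is continuous, vanishes at $I$ and is unbounded. Every positive exponent is therefore of the form $E(R)$ with $R>I$.

\begin{theo}\label{theo:sample}
In the setting of Theorem~\ref{theo:main}, assume $I>0$ and put $\varepsilon_n:=\e^{-nE(R)}$. Then
\[
\log M_{\varepsilon_n}(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n})=nR-\frac{\alpha\kappa}{\alpha-1}\log n+O(1).
\]
\end{theo}
\begin{proof}
The state \eqref{eq:omega} on $M+1$ registers is an average of $M+1$ permuted copies of $\omega\otimes\tau_A$, where $\omega$ has $M$ registers. By convexity of the trace norm, $\Delta_M$ is nonincreasing in $M$.

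For fixed real $t$, take $M=\lceil n^{-\kappa/\theta}\e^{nR+t}\rceil$. Theorem~\ref{theo:main} with $b=1$ shows that, for all large $n$, the ratio $\Delta_M(\bm\rho\|\bm\tau)/\varepsilon_n$ lies between $\frac12c_1\e^{-\theta t}$ and $c_2\e^{-\theta t}$. The constants $c_1,c_2$ do not depend on $t$. So the ratio is below $1$ for a large positive $t$ and above $1$ for a large negative $t$. Monotonicity in $M$ finishes the proof.
\end{proof}

\section{Applications in Quantum Information Theory}\label{sec:app}

\subsection{Classical-Quantum Soft Covering}

Let $\rho_{XB}=\sum_xp(x)\ket x\bra x\otimes\rho_B^x$, with a finite alphabet, $p>0$ and finite-dimensional $B$. Draw codewords $x^n(1),\dots,x^n(M)$ independently from $p^{\otimes n}$.

\begin{coro}\label{coro:cover}
Let $R>I(X:B)_\rho>0$ and $M=\lceil\e^{nR}\rceil$. With $E(R)$ and $\kappa$ computed for the pair $(\rho_{XB},\rho_X)$,
\[
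\mathbb E\,\frac12\Big\|\frac1M\sum_{m=1}^M\rho_{B^n}^{x^n(m)}-\rho_B^{\otimes n}\Big\|_1=\Theta\big(n^{-\kappa}\e^{-nE(R)}\big).
\]
\end{coro}
\begin{proof}
The trace norm is additive over classical blocks, so the left side equals $\Delta_M(\rho_{XB}^{\otimes n}\|\rho_X^{\otimes n})$.
\end{proof}

With $B$ as the eavesdropper's system, this quantity is the secrecy term in the wiretap and key-distillation bounds of \cite[Sections~5.1 and~5.2]{CG23}. Corollary~\ref{coro:cover} gives the exact order of that term.

\begin{remark}[All cases occur]
For a classical channel $W$, the pair is commuting. It is singular exactly when, for each $y$, all nonzero values of $W(y|x)$ agree. Binary symmetric and binary erasure channels therefore realize the first row of the table, in agreement with \cite[Theorem~3]{Yas19}.

For the second row, let $\rho_B^0,\rho_B^1$ be distinct nonorthogonal pure qubit states. Then
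\[
\mu=\sum_xm_x\ket x\bra x\otimes\ket{u_x}\bra{u_x},\qquad\sigma=\sum_xm_x\ket{u_x}\bra{u_x},
\]
with $m_x>0$ and linearly independent unit vectors $u_0,u_1$. If these vectors were orthogonal, they would be eigenvectors of $\sigma$, and \eqref{eq:untilt} would make $\rho_B^0,\rho_B^1$ orthogonal. So they are not orthogonal, $u_0$ is not an eigenvector of $\sigma$, and $\sfc=0$ at every order.

Singularity means $\xi u_x=(m_x/p(x))u_x$ for some $\xi>0$. For nonorthogonal vectors, this holds exactly when $m=p$. Taking the trace of each block in \eqref{eq:untilt} shows that $(m_x/p(x))^{1-\theta}\bra{u_x}\sigma^\theta\ket{u_x}$ does not depend on $x$. On a qubit, $\sigma^\theta$ is an increasing affine function of $\sigma$. Hence $\bra{u_0}\sigma^\theta\ket{u_0}-\bra{u_1}\sigma^\theta\ket{u_1}$ has the sign of $m_0-m_1$. It follows that $m=p$ if and only if $p$ is uniform.

For $\alpha<2$ we thus get $\kappa=1-\frac1{2\alpha}$ for the uniform prior and $\kappa=\frac12$ for every other prior. For $\alpha=2$ we get $\kappa=\frac14$. Both regimes are nonempty. Large rates give $\alpha=2$. Also, \eqref{eq:untilt} gives $\bra\psi\e^{(I_2-K)/2}\ket\psi=1$ at order $2$, where $K$ is nonconstant, so Jensen's inequality yields $R_2>I_2\ge I$. By Lemma~\ref{lemm:tilt}(i), every $R\in(I,R_2)$ has $\alpha<2$.
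\end{remark}

\subsection{Privacy Amplification}

Let $\rho_{XB}$ be a classical-quantum state with a finite alphabet $\mathcal X$ and finite-dimensional $B$. A random function $f:\mathcal X^n\to\mathcal Z$ is \emph{$4^*$-universal} if, for $j=2,3,4$, any $j$ distinct inputs all collide with probability exactly $|\mathcal Z|^{1-j}$. Let $\rho^f_{ZB^n}$ be the state obtained by hashing $\rho_{XB}^{\otimes n}$, and let
\[
\varepsilon_n^{\rm PA}:=\mathbb E_f\,\frac12\Big\|\rho^f_{ZB^n}-\frac{\id_Z}{|\mathcal Z|}\otimes\rho_B^{\otimes n}\Big\|_1 .
\]
Take $\tau_X:=\id/|\mathcal X|$. Then $H_\alpha^*(X|B):=\log|\mathcal X|-I_\alpha$ is the sandwiched conditional R\'enyi entropy.

\begin{coro}
Let $0<r<H(X|B)_\rho$ and $|\mathcal Z|=\lceil\e^{nr}\rceil$. Compute $\alpha$ and $\kappa$ for the pair $(\rho_{XB},\tau_X)$ at rate $R=\log|\mathcal X|-r$. For every sequence of $4^*$-universal hash families,
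\[
\varepsilon_n^{\rm PA}=\Theta\Big(n^{-\kappa}\,\e^{-n\frac{\alpha-1}\alpha\left(H^*_\alpha(X|B)-r\right)}\Big).
\]
\end{coro}
\begin{proof}
Regula and Cheng \cite[Eqs.~(5) and (6)]{RC26} prove that $\frac13\pi\le\varepsilon_n^{\rm PA}\le\pi$. Here $\pi$ is the maximum of $\Tr[\rho_{XB}^{\otimes n}T]$ over all $0\le T\le\id$ such that $\Tr[T^2(\id\otimes\sigma')]\le|\mathcal Z|/4$ for every state $\sigma'$ on $B^n$. In our notation, $\pi=\Gamma_M(\rho_{XB}^{\otimes n}\|\tau_X^{\otimes n})$ with $M=4|\mathcal X|^n/|\mathcal Z|$. Compressing $T$ to the support of $\rho_B^{\otimes n}$ preserves feasibility and the value, so we may assume $\rho_B>0$. Since $R>I$ and $\log M=nR+O(1)$, the claim follows from \eqref{eq:main}.
\end{proof}

\section{Conclusions and Discussions}\label{sec:concl}

For finite-dimensional i.i.d.\ states and rates above the mutual information, Theorem~\ref{theo:main} determines the convex-splitting error up to constant factors. It sharpens the bound of \cite{CG23} and the exact exponent of \cite{CGLQ26}, and it contains the finite-alphabet case of Yassaee's total-variation theorem \cite{Yas19}. The power of $n$ depends on the states only through $\alpha$ and two commutators. For $\alpha<2$ these enter \eqref{eq:kappa} with opposite signs. The reason is visible in the converse: the marginal of a layer on the purifying system controls the norm of the test, while the marginal on $B$ controls its conditional mean.

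Several questions remain. We do not identify the leading constant. Our constants are also not uniform as $R$ approaches $I$, or approaches $R_2$ from below. In particular, Theorem~\ref{theo:sample} does not determine the $\log n$ term of the sample complexity at a fixed error. We do not treat rates below $I$, where \cite{CG23,CGLQ26} compare $1-\Delta_M$ with the error of a test between two fixed states. Finally, we used finite dimension to obtain the optimizer $\sigma_B$ and bounded log-likelihood ratios. It would be interesting to replace this assumption by moment conditions, as \cite{Yas19} does classically.

\end{document}
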